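# Near-optimal Padding against Byzantine Users in the Shuffle Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the shuffle model, a user's privacy depends on noise that other users supply, and Byzantine users can withhold it. The Byzantine-robust shuffle model of Wang et al. replaces the missing noise with dummy messages, whose number is proportional to the number of Byzantine users. In this paper, we determine how far this number can be reduced. We allow any local randomizer with $d$ inputs and finitely many outputs, and any data-independent distribution of correlated dummies. We assume $\epsilon\le1$ and $\delta\le\min\{\epsilon^4,\epsilon/(8d)\}$. For every such randomizer, we characterize the least expected number of dummies that gives $(\epsilon,\delta)$-differential privacy against any number of Byzantine users, up to multiplicative and additive $O(\ln(1/\delta))$ terms. Furthermore, we derive a square-root law: whenever $N$ honest users provide the guarantee, $O(\sqrt{dN\ln(1/\delta)})$ dummies in expectation provide it alone. For every fixed Byzantine fraction, some randomizer and some $\epsilon$ require this many, provided that $d\ge4$ and $\ln N\ll\ln(1/\delta)\ll N/d$.

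## 1 INTRODUCTION

Local differential privacy (LDP) protects users without a trusted curator, at a high price in accuracy. The shuffle model [3] lowers this price by mixing the perturbed messages before the analyzer sees them. Each message then hides among the others, and the privacy guarantee is amplified [2, 7].

However, amplification counts only the users who perturb honestly. **Byzantine users** can send messages that the analyzer already knows, and these hide nothing. The Byzantine-robust shuffle model (BRSM) of Wang et al. [13] repairs this damage by padding. For $N$ users, a Byzantine fraction of at most $\alpha_{\rm u}$, and an $\epsilon_l$-LDP randomizer on $d$ values, its shuffler adds
$$m=N\alpha_{\rm u}\frac{d}{2e^{\epsilon_l}+d-2}$$
independent dummies [13, Theorem 4]. When $e^{\epsilon_l}\le d$, this is at least $N\alpha_{\rm u}/3$. Deciding how much padding is really needed is difficult for two reasons.

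- Large output domains: For unperturbed reports, it suffices to randomize the count of each possible message [4, 10]. Unary encoding has $2^d$ possible messages, and most of them never occur.
- Arbitrary correlation: Take $m$ copies of one random message. They make every linear statistic as noisy as $m^2$ independent dummies do, yet the analyzer can remove them at sight. A lower bound must therefore look beyond the variance of linear statistics.

In this paper, we study optimal padding for an arbitrary randomizer with finite output domain. Write $L=\ln(1/\delta)$. Our contributions, all for $\epsilon\le1$ and $\delta\le\min\{\epsilon^4,\epsilon/(8d)\}$, are the following.

- We define a quantity $\Gamma$ by a matrix optimization over the randomizer's output probabilities. The least expected number $m^*$ of dummies that protects against any number of Byzantine users satisfies $\Omega(\Gamma)-1\le m^*\le O(L(\Gamma+1))$.
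- We prove that $m^*=O(\sqrt{dNL})$ whenever $N$ honest users achieve $(\epsilon,\delta)$-DP. The size of the output domain does not enter this bound.
- We prove that this order is optimal in the worst case over randomizers and $\epsilon$, even when only a fixed fraction of users is Byzantine. This holds for $d\ge4$ and $\ln N\ll L\ll N/d$.
- We evaluate $\Gamma$ for both randomizers of BRSM. For unary encoding with constant $\epsilon_l\ge1$, it is $\Theta(\min\{\sqrt d/\epsilon,\,1/\epsilon^2\})$.

Section 2 gives the preliminaries, and Section 3 gives the threat model. Sections 4 and 5 present the padding protocol and the lower bound. Section 6 derives the square-root law, and Section 7 evaluates concrete randomizers. We discuss related work in Section 8 and conclude in Section 9. All proofs are in the appendix.

## 2 PRELIMINARIES AND PROBLEM DEFINITION

Table 1: Notations

| Symbols | Description |
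|---|---|
| $[d]$, $\mathbb Y$ | the input domain ($d\ge2$) and the finite set of possible outputs |
| $R_x$ | the distribution of the randomizer $\mathcal R$ on input $x$, as a vector in $\mathbb R^{\mathbb Y}$ |
| $\mu$, $v_x$ | the positive vector $\mu=\frac1d\sum_xR_x$, and $v_x=R_x-\mu$ |
| $\lvert\lambda\rvert$, $D_\lambda$ | the sum of a nonnegative vector $\lambda$, and its diagonal matrix |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | the Euclidean or operator norm, and the Frobenius norm |
| ${\rm Poi}(\lambda)$ | a vector of independent Poisson variables with means $\lambda_y$ |
| $\nabla_yF(z)$ | $F(z+e_y)-F(z)$, where $e_y$ is the $y$-th unit vector |

### 2.1 Differential Privacy and Shuffling

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbf X)\in E]\le e^\epsilon\Pr[\mathcal M(\mathbf X')\in E]+\delta$ for all events $E$ and all databases that differ in one record. A randomizer is $\epsilon_l$-LDP if $R_x\le e^{\epsilon_l}R_{x'}$ for all $x,x'$. In the shuffle model, the analyzer learns only the histogram of the messages, and this histogram must be DP. Throughout, we assume
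$$0<\epsilon\le1,\qquad 0<\delta\le\min\{\epsilon^4,\ \epsilon/(8d)\}.\tag{1}$$

**Theorem 1 (Privacy Amplification [7]).** *There is an absolute constant $C$ such that, for every $\epsilon_l$-LDP randomizer, the shuffled messages of $N\ge Ce^{\epsilon_l}L/\epsilon^2$ honest users are $(\epsilon,\delta)$-DP.*

### 2.2 Two Local Randomizers

**Generalized Randomized Response (GRR)** outputs the input with probability $p=e^{\epsilon_l}/(e^{\epsilon_l}+d-1)$, and each other value with probability $q=pe^{-\epsilon_l}$.

**Unary Encoding (UE)** flips each bit of the one-hot vector $e_x$ independently with probability $q=1/(e^{\epsilon_l/2}+1)$. Here $p=1-q$.

### 2.3 Problem Definition

A *padding* is a random vector $Z\in\mathbb Z_{\ge0}^{\mathbb Y}$, independent of the users' messages. The shuffler adds $Z_y$ copies of each message $y$. The *cost* of the padding is $\mathbb E|Z|$.

**Definition 1 (Hiding Padding).** *Let $P_x$ be the law of $Z+e_{\mathcal R(x)}$. The padding is $(\epsilon,\delta)$-hiding if $P_x(E)\le e^\epsilon P_{x'}(E)+\delta$ for all $x,x',E$. We write $m^*$ for the infimum of the costs of such paddings.*

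Our aim is to determine $m^*$ for a given randomizer. The analyzer can subtract the known vector $\mathbb EZ$, so padding adds no bias to linear estimators. We optimize the number of dummies only, and do not study estimation error or utility damage from poisoning.

## 3 THREAT MODEL

Byzantine users know the protocol, may collude with one another and with the analyzer, and send arbitrary messages. They do not see the honest messages or the dummies before shuffling. The shuffler follows the protocol and does not collude.

A hiding padding gives each honest user $(\epsilon,\delta)$-DP against any number of Byzantine users, because adding the other messages is post-processing. The condition is also necessary for this guarantee, because all other users may send a fixed message. Section 6.2 treats the weaker attack in which only a fixed fraction of users does so.

## 4 CIP: A CORRELATED-INTENSITY PADDING PROTOCOL

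### 4.1 Design Rationale

Suppose that the shuffler spends $\lambda_y$ dummies on message $y$ in expectation. Poisson sampling gives covariance $D_\lambda$. The shuffler can also randomize the Poisson means, with a covariance matrix $K$ of its choice. Since means are nonnegative, we let the $y$-th one fluctuate by about $\lambda_y$. Together, the two sources of noise must mask each signal $v_x$.

**Definition 2 (Cover).** *A cover is a positive vector $\lambda\in\mathbb R^{\mathbb Y}$ and a positive semidefinite matrix $K$ such that, for all $x$ and $y$,*
$$K_{yy}\le\lambda_y^2,\qquad v_x^\top(D_\lambda+K)^{-1}v_x\le\epsilon^2,\qquad |v_x(y)|\le\epsilon\lambda_y.\tag{2}$$
*Its size is $|\lambda|$. We write $\Gamma$ for the infimum of the sizes of covers.*

The matrix $K$ helps even when every $\lambda_y$ is tiny. One Gaussian variable can tilt the means of exponentially many messages in a common direction.

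### 4.2 Privacy Defense by Shuffler

> **Algorithm 1: Correlated-Intensity Padding (CIP)**
>
> **Input:** a cover $(\lambda,K)$. **Output:** a padding $Z$.
>
> 1. Set $t=100L$ and choose vectors $a_y$ with $K_{yy'}=\langle a_y,a_{y'}\rangle$.
> 2. Draw a secret standard Gaussian vector $g$.
> 3. Set $\Lambda_y=\max\{0,\ t\lambda_y+\sqrt t\langle a_y,g\rangle\}$ for each $y$.
> 4. Return $Z\sim{\rm Poi}(t\mu+t\lambda+\Lambda)$.

**Theorem 2 (Privacy Guarantee).** *Assume (1). Given a cover of size at most $d/\epsilon$, CIP is $(\epsilon,\delta)$-hiding and costs at most $100L(1+3|\lambda|)$. Every randomizer has $\Gamma<d/\epsilon$, and hence*
$$m^*\le100L(1+3\Gamma).$$

The proof is in Appendix A.2.

## 5 A LOWER BOUND FOR EVERY RANDOMIZER

CIP uses one special kind of correlation. A general padding may use clusters, repulsion or algebraic structure. The next theorem shows that such choices save at most logarithmic terms.

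**Theorem 3 (Lower Bound).** *Assume (1). For every randomizer, $m^*\ge\Gamma/160000-1$.*

The proof, in Appendix A.3, is an attack by ridge regression. The analyzer gives each message a feature vector and regresses the constant label $1$ on the features it receives. The fitted vector has squared norm at most the number of messages, however they are correlated. Adding one message still moves the fit by nearly that message's feature vector, in an average sense. Privacy therefore limits the correlation between the features and the signals $v_x$. By convex duality, this limit lets us halve any cover that is much larger than the cost of the padding.

## 6 A SQUARE-ROOT LAW

### 6.1 Replacing Honest Users

**Theorem 4 (Square-root Law).** *Assume (1). If $n$ independent and identically distributed dummies form an $(\epsilon,\delta)$-hiding padding, then*
$$m^*\le C\sqrt{dnL}$$
*for an absolute constant $C$. In particular, if the shuffled messages of $N$ honest users are $(\epsilon,\delta)$-DP, then $m^*\le C\sqrt{dNL}$.*

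The proof is in Appendix A.4. The hypothesis concerns the true privacy of the honest users, and neither $\epsilon$ nor $\delta$ is degraded. For fixed $\alpha_{\rm u}$ and $e^{\epsilon_l}\le d$, the $\Theta(N)$ dummies of BRSM thus become $O(\sqrt{dNL})$. The shuffler no longer needs to know $\alpha_{\rm u}$.

With Theorem 1, every $\epsilon_l$-LDP randomizer has
$$m^*=O\big(\sqrt{de^{\epsilon_l}}\,L/\epsilon\big).$$
Earlier methods give two general bounds. Independent dummies cost $O(\min\{d,e^{\epsilon_l}\}L/\epsilon^2)$ [7, 13]. Padding the unperturbed values [4, 10] and then applying $\mathcal R$ to each dummy costs $O(dL/\epsilon)$. The new bound is smaller than both when $e^{\epsilon_l}\ll d\ll e^{\epsilon_l}/\epsilon^2$.

### 6.2 Tightness for a Fixed Byzantine Fraction

Theorem 4 makes no use of the honest users who remain. In the worst case, they save only a factor that depends on the Byzantine fraction.

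**Theorem 5 (Tightness).** *For each $\alpha\in(0,1/2]$ there is a constant $\kappa$ with the following property. Let $d\ge4$, $N\ge2$ and $\kappa\ln N\le L\le N/(\kappa d)$. Then there are a $1$-LDP randomizer on $[d]$ and an $\epsilon$ satisfying (1) such that:*

1. *the shuffled messages of $N$ honest users are $(\epsilon,\delta)$-DP;*
2. *every padding that retains $(\epsilon,\delta)$-DP when $\lceil\alpha N\rceil$ users are Byzantine costs at least $\alpha\sqrt{dNL}/200$.*

The proof is in Appendix A.5. For this randomizer, Appendix A.4 gives $\Gamma=O(\sqrt{dN/L})$. So the factor $L$ in Theorem 2 is also necessary.

## 7 EVALUATION FOR GRR AND UE

**Theorem 6 (GRR and UE).** *Let $\epsilon\le1$. For GRR,*
$$(d-1)(p-q)/\epsilon\le\Gamma\le d(p-q)/\epsilon.$$
*For UE with $\epsilon_l\ge1$, with absolute implied constants,*
$$\Gamma=\Theta\left(\min\left\{\frac d\epsilon,\ \frac{\sqrt d\,e^{\epsilon_l/4}}{\epsilon},\ \frac{e^{\epsilon_l/2}}{\epsilon^2}\right\}\right).$$

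The proof is in Appendix A.6. The three terms for UE correspond to padding each input value, using correlated intensities, and using independent dummies.

For example, take constant $\epsilon_l\ge1$ and $d=\lceil1/\epsilon\rceil$. Both earlier bounds are then of order $L/\epsilon^2$. Under (1), the optimum lies between $\Omega(\epsilon^{-3/2})-1$ and $O(L\epsilon^{-3/2})$.

These savings are asymptotic. Our constants are large, and we claim no improvement at the experimental parameters of [13].

## 8 RELATED WORK

Balle et al. [2] and Feldman et al. [7] bounded the amplification supplied by honest users. Takagi and Liew [12] analyzed its dependence on the particular randomizer. Balcer et al. [1] defined privacy that survives when some users contribute no noise. The first half of our proof of Theorem 5 uses the blanket decomposition of [2].

Independent dummies appear in [5, 9, 14] as well as in BRSM [13]. For unperturbed counts, Case et al. [4] studied one-sided noise, and Murakami et al. [10] designed dummy-count distributions that withstand collusion. Ghazi et al. [8] used negative binomial noise, which is Poisson noise with a random mean. CIP extends that idea by correlating the means across the outputs of a general randomizer. We know of no earlier matching bounds for arbitrary paddings and arbitrary randomizers.

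The matrix $K$ is borrowed from factorization mechanisms. Edmonds et al. [6] proved such mechanisms nearly optimal among data-independent noise mechanisms. Nikolov and Tang [11] extended this to unbiased mechanisms and $\ell_p$ error with $p\ge2$. Those proofs bound the variance of linear statistics. Padding cost is the first moment of a nonnegative integer vector, which leads to the term $D_\lambda$ and to a nonlinear attack. The Poisson and Gaussian integration by parts identities and the ridge update formula that we use are standard.

## 9 CONCLUSION

This paper studies how many dummies a shuffler needs to restore privacy against Byzantine users. Under (1), the size of the smallest cover determines this number for every finite randomizer, up to logarithmic terms in $1/\delta$. As a consequence, $O(\sqrt{dN\ln(1/\delta)})$ correlated dummies replace $N$ honest users, and this is tight in the range of Theorem 5. Computing a near-optimal cover efficiently remains open. So does a characterization, for each randomizer, that takes credit for the remaining honest users.

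## A APPENDIX

### A.1 Basic Lemmas

For $V\sim{\rm Poi}(\omega)$ and polynomially bounded $F$, the Poisson probabilities give
$$\mathbb E[V_yF(V)]=\omega_y\,\mathbb EF(V+e_y),\qquad \frac{\partial}{\partial\omega_y}\mathbb EF(V)=\mathbb E\nabla_yF(V).\tag{3}$$
By Cauchy–Schwarz, the middle condition of (2) is equivalent to
$$\langle f,v_x\rangle^2\le\epsilon^2f^\top(D_\lambda+K)f\quad\text{for all }f\in\mathbb R^{\mathbb Y}.\tag{4}$$

**Lemma 1.** *Let $(\lambda,K)$ be a cover with $K_{yy'}=\langle a_y,a_{y'}\rangle$. Then $\|a_y\|\le\lambda_y$, and there are vectors $u_x,b_x$ with*
$$v_x(y)=u_x(y)+\langle a_y,b_x\rangle,\qquad \sum_y\frac{u_x(y)^2}{\lambda_y}+\|b_x\|^2\le\epsilon^2,\qquad |u_x(y)|\le2\epsilon\lambda_y.$$

*Proof.* Put $T=(D_\lambda+K)^{-1}v_x$, $u_x=D_\lambda T$ and $b_x=\sum_yT_ya_y$. The middle expression equals $T^\top(D_\lambda+K)T\le\epsilon^2$. Finally, $|u_x(y)|\le|v_x(y)|+\|a_y\|\|b_x\|$. □

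**Lemma 2.** *If $\omega$ is a positive vector and $\sum_yv_x(y)^2/\omega_y\le s^2$ for all $x$, then $\Gamma\le s\sqrt{d|\omega|}/\epsilon$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the $d$ vectors $D_\omega^{-1/2}v_x$. Put $K=(s/\epsilon)^2D_\omega^{1/2}\Pi D_\omega^{1/2}$. For every $f$,
$$\langle f,v_x\rangle^2=\langle\Pi D_\omega^{1/2}f,\ D_\omega^{-1/2}v_x\rangle^2\le\epsilon^2f^\top Kf.$$
This gives (4), and $f=e_y$ gives $|v_x(y)|\le\epsilon\sqrt{K_{yy}}$. So any $\lambda$ with all $\lambda_y>\sqrt{K_{yy}}$ yields a cover. By Cauchy–Schwarz, $\sum_y\sqrt{\omega_y\Pi_{yy}}\le\sqrt{|\omega|\operatorname{tr}\Pi}\le\sqrt{d|\omega|}$. □

**Lemma 3.** *Let a padding be $(\epsilon,\delta')$-hiding, and put $\bar P=\frac1d\sum_xP_x$. Then*
$$\sum_V\big(|P_x(V)-\bar P(V)|-2\epsilon\bar P(V)\big)_+\le2\delta'.$$

*Proof.* Averaging Definition 1 shows that $\sum_V(P_x-e^\epsilon\bar P)_+$ and $\sum_V(e^{-\epsilon}\bar P-P_x)_+$ are at most $\delta'$. Now use $1-2\epsilon\le e^{-\epsilon}$ and $e^\epsilon\le1+2\epsilon$. □

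### A.2 Proof of Theorem 2

*Proof.* Since $R_x\le d\mu$, we have $\sum_yv_x(y)^2/\mu_y\le d-1$. Lemma 2 gives $\Gamma<d/\epsilon$. The cost bound follows from $\mathbb E\Lambda_y\le2t\lambda_y$.

For privacy, write $Z=Z^0+Z^1+Z^2$ with independent parts drawn from ${\rm Poi}(t\mu)$, ${\rm Poi}(t\lambda)$ and ${\rm Poi}(\Lambda)$. Let $F$ be the indicator of an event $E$. Because $\sum_yv_x(y)=0$, Lemma 1 gives
$$P_x(E)=\sum_y\mu_y\mathbb EF(Z+e_y)+\sum_yu_x(y)\mathbb E\nabla_yF(Z)+\sum_y\langle a_y,b_x\rangle\mathbb E\nabla_yF(Z).$$
We apply the first identity of (3) to $Z^0$ in the first sum and to $Z^1$ in the second. For the third sum, the function $g\mapsto\mathbb E[F(Z)\mid g]$ is Lipschitz. Gaussian integration by parts and the second identity of (3) give
$$\mathbb E[F(Z)\langle g,b_x\rangle]=\sqrt t\sum_y\langle a_y,b_x\rangle\,\mathbb E[\mathbf 1_{\Lambda_y>0}\nabla_yF(Z)].$$
Also $\Pr[\Lambda_y=0]\le e^{-t/2}$, since $\|a_y\|\le\lambda_y$. Hence
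$$P_x(E)=\mathbb E[F(Z)(W+S_x)]+r_x,$$
where
$$W=\frac{|Z^0|}t,\qquad S_x=\sum_yu_x(y)\Big(\frac{Z^1_y}{t\lambda_y}-1\Big)+\frac{\langle g,b_x\rangle}{\sqrt t},$$
and $|r_x|\le\epsilon|\lambda|e^{-t/2}\le d\delta^{50}\le\delta/8$. Put $T=S_x-e^\epsilon S_{x'}$. As $1+e^\epsilon\le4$,
$$P_x(E)-e^\epsilon P_{x'}(E)\le\mathbb E(T-\epsilon W)_++\delta/2.\tag{5}$$

The variable $T$ is independent of $W$. It is the sum of $\sum_yh_y(Z^1_y-t\lambda_y)$ and an independent centered Gaussian. By Lemma 1, $|h_y|\le8\epsilon/t$, and each of the two parts has variance at most $16\epsilon^2/t$.

Take $s=t/(50\epsilon)$. Using $e^z-1-z\le z^2$ for $|z|\le1$, we obtain
$$\ln\mathbb Ee^{s(T-\epsilon W)}\le\frac{24t}{2500}+t(e^{-1/50}-1)\le-\frac t{100}=-L.$$
Since $z_+\le e^{sz}/s$ and $s\ge2$, the expectation in (5) is at most $\delta/2$. □

### A.3 Proof of Theorem 3

*Proof.* Let $Z$ be $(\epsilon,\delta)$-hiding with finite cost $m$. The event $|Z|\le2m$ has probability at least $1/2$ and is determined by the number of messages. After conditioning on it, $Z$ is $(\epsilon,2\delta)$-hiding, and its mean $\nu=\mathbb EZ$ has $|\nu|\le m$. By Lemma 3, every real function $\Phi$ satisfies
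$$\Big|\sum_yv_x(y)\,\mathbb E\nabla_y\Phi(Z)\Big|=\big|\mathbb E_{P_x}\Phi-\mathbb E_{\bar P}\Phi\big|\le2\epsilon\,\mathbb E_{\bar P}|\Phi|+4\delta\max_{|V|\le2m+1}|\Phi(V)|.\tag{6}$$

**Step 1: Individual messages.** Partition $\mathbb Y$ into at most $2d$ sets, according to an input that maximizes $|v_x(y)|$ and the sign of that entry. Consider one set $S$, with input $x$. Write $V(S)=\sum_{y\in S}V_y$, and likewise for other vectors.

Take $\Phi(V)=\min\{V(S),k\}$ with $k=\lfloor2\nu(S)\rfloor+1$. Then $\nabla_y\Phi(Z)=\mathbf 1_{y\in S}\mathbf 1_{Z(S)<k}$, and $\Pr[Z(S)<k]\ge1/2$. So (6) gives
$$|v_x(S)|\le4\epsilon(\nu(S)+\mu(S))+8\delta(2\nu(S)+1).$$
Summing over $S$ and using (1),
$$\sum_y\max_x|v_x(y)|\le4\epsilon(m+1)+16\delta(m+d)\le6\epsilon(m+1).\tag{7}$$

Put $\eta=1/160000$. Suppose that a cover $(\lambda^0,K^0)$ has size $M\ge(m+1)/\eta$. We will construct a cover of size at most $M/2$. Repeating the construction proves $\Gamma\le(m+1)/\eta$, which is the theorem.

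Set $\lambda=\lambda^0+\nu/\eta$, so that $|\lambda|\le2M$ and $\nu\le\eta\lambda$.

**Step 2: The ridge attack.** Fix a probability vector $w$ on $[d]$. For $\psi:\mathbb Y\to\mathbb R^d$, define the linear functional
$$J(\psi)=\sum_x\sqrt{w_x}\sum_yv_x(y)\psi_x(y).$$
We claim that every $\phi:\mathbb Y\to\mathbb R^d$ with
$$\|\phi(y)\|^2\le\tfrac1{40}\ \text{ for all }y,\qquad \sum_y\lambda_y\phi(y)\phi(y)^\top\preceq I\tag{8}$$
satisfies
$$J(\phi)\le\tfrac3{40}\,\epsilon\sqrt M.\tag{9}$$

We first show that, for any matrix $B$ and scalars $c_y$, the map $\psi(y)=c_yB\phi(y)$ obeys
$$|J(\psi)|\le2\epsilon\|B\|\Big(\sum_y\lambda^0_yc_y^2\Big)^{1/2}.\tag{10}$$
Decompose $v_x$ by Lemma 1, applied to $(\lambda^0,K^0)$. By Cauchy–Schwarz, the $u_x$ contribute at most $\epsilon(\sum_y\lambda^0_y\|\psi(y)\|^2)^{1/2}$. This is at most half of the right side of (10).

The remaining terms contribute at most $\epsilon\|\sum_y\psi(y)a_y^\top\|_F$. This matrix equals $BG_1G_2$, where $G_1$ has columns $\sqrt{\lambda^0_y}\,\phi(y)$ and $G_2$ has rows $c_ya_y^\top/\sqrt{\lambda^0_y}$. We have $\|G_1\|\le1$ by (8), and $\|G_2\|_F^2\le\sum_y\lambda^0_yc_y^2$ because $\|a_y\|\le\lambda_y^0$. This proves (10).

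For a histogram $V$, let $\theta(V)$ minimize
$$\|\theta\|^2+\sum_yV_y\big(1-\langle\theta,\phi(y)\rangle\big)^2.$$
Comparison with $\theta=0$ gives $\|\theta(V)\|^2\le|V|$. This is at most $2\eta M$ whenever $|V|\le2m+1$.

Let $A=I+\sum_yZ_y\phi(y)\phi(y)^\top$, so that $\theta(Z)=A^{-1}\sum_yZ_y\phi(y)$. The Sherman–Morrison formula yields
$$\nabla_y\theta(Z)=(1-c_y)A^{-1}\phi(y),\qquad c_y=\frac{\ell_y+\langle\theta(Z),\phi(y)\rangle}{1+\ell_y},$$
where $\ell_y=\phi(y)^\top A^{-1}\phi(y)\in[0,1/40]$. Therefore
$$\phi(y)=\mathbb E\nabla_y\theta(Z)+(I-\mathbb EA^{-1})\phi(y)+\mathbb E[c_yA^{-1}\phi(y)].$$
We bound $J$ on these three terms in turn.

- Apply (6) to the $x$-th coordinate of $\theta$, and sum with weights $\sqrt{w_x}$. The first term contributes at most $(2\epsilon+4\delta\sqrt d)\sqrt{2\eta M}\le3\epsilon\sqrt{2\eta M}$.
- We have $0\preceq I-A^{-1}\preceq A-I$. Also $\mathbb E(A-I)\preceq\eta I$, by (8) and $\nu\le\eta\lambda$. By (10), the second term contributes at most $2\epsilon\eta\sqrt M$.
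- By (8), $(\sum_y\lambda^0_yc_y^2)^{1/2}\le\sqrt M/40+\|\theta(Z)\|$. Apply (10) for each value of $Z$, with $\|A^{-1}\|\le1$. The third term contributes at most $2\epsilon(1/40+\sqrt{2\eta})\sqrt M$.

Since $5\sqrt{2\eta}+2\eta+1/20<3/40$, claim (9) follows.

**Step 3: Duality.** Put $\beta=(3/40)^2M$ and consider the compact convex set
$$\mathcal K=\Big\{K+D_\rho:\ K\succeq0,\ \rho\ge0,\ \sum_y\frac{K_{yy}}{\lambda_y}+\frac{|\rho|}{40}\le\beta\Big\}.$$
The function $\sum_xw_xv_x^\top(D_\mu+\Sigma)^{-1}v_x$ is continuous, convex in $\Sigma\in\mathcal K$, and linear in the probability vector $w$. By the minimax theorem it has a saddle point $(\Sigma,w)$. Its value is
$$\sigma=\max_xv_x^\top(D_\mu+\Sigma)^{-1}v_x.$$
We show that $\sigma\le\epsilon^2$, and may assume $\sigma>0$.

Put $T_x=(D_\mu+\Sigma)^{-1}v_x$ and $H=\sum_xw_xT_xT_x^\top$. The gradient of the objective in $\Sigma$ is $-H$. So optimality gives
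$$\operatorname{tr}(H\Sigma')\le\operatorname{tr}(H\Sigma)\le\operatorname{tr}\big(H(D_\mu+\Sigma)\big)=\sigma\quad\text{for all }\Sigma'\in\mathcal K.$$
The choice $\Sigma'=40\beta\,e_ye_y^\top$ gives $H_{yy}\le\sigma/(40\beta)$. The choices $\Sigma'=\beta D_\lambda^{1/2}zz^\top D_\lambda^{1/2}$ with $\|z\|=1$ give $\|D_\lambda^{1/2}HD_\lambda^{1/2}\|\le\sigma/\beta$.

Define $\phi_x(y)=\sqrt{\beta w_x/\sigma}\,T_x(y)$. The Gram matrix of the vectors $\phi(y)$ is $\beta H/\sigma$, so (8) holds. Moreover, $J(\phi)=\sqrt{\beta\sigma}$. Now (9) gives $\sigma\le\epsilon^2$.

Finally, write $\Sigma=K+D_\rho$ as in the definition of $\mathcal K$, and set
$$\lambda'_y=\mu_y+\rho_y+\sqrt{K_{yy}}+\max_x|v_x(y)|/\epsilon.$$
Then $(\lambda',K)$ is a cover. By Cauchy–Schwarz and (7),
$$|\lambda'|\le1+40\beta+\sqrt{2M\beta}+6(m+1)\le(0.225+0.107+7\eta)M<M/2.\qquad\square$$

### A.4 Proof of Theorem 4

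*Proof.* If $N$ honest users are $(\epsilon,\delta)$-DP, give $N-1$ of them independent uniform inputs. Their messages form a hiding padding of independent draws from $\mu$. So it suffices to prove the first statement.

Let $\pi$ be the distribution of one dummy. If $n\le8dL$, then $m^*\le n\le\sqrt{8dnL}$. Assume $n>8dL$, and put $\omega=2n(\pi+\mu)$. We will show that
$$\sum_yv_x(y)^2/\omega_y=O(\epsilon^2/L)\quad\text{for every }x.\tag{11}$$
Lemma 2 then gives $\Gamma=O(\sqrt{dn/L})$, and Theorem 2 finishes the proof.

**Step 1: A tail bound.** A Poisson variable of mean $2n$ is below $n$ with probability at most $e^{-n/4}\le\delta$. Adding further dummies is post-processing, so the padding $V\sim{\rm Poi}(\omega)$ is $(\epsilon,2\delta)$-hiding.

Fix $x$ and put $h_y=v_x(y)/\omega_y$. By (3), the densities of $P_x-\bar P$ and $\bar P$ with respect to ${\rm Poi}(\omega)$ are
$$S=\sum_yh_yV_y\qquad\text{and}\qquad W=\sum_y\mu_yV_y/\omega_y.$$
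Lemma 3 gives $\mathbb E(|S|-2\epsilon W)_+\le4\delta$. The variable $W$ has mean $1$ and coefficients at most $1/(2n)$. Hence
$$\mathbb E(W-2)_+\le\mathbb Ee^{2n(W-2)}\le e^{2n(e-3)}\le\delta,$$
and so $\mathbb E(|S|-4\epsilon)_+\le6\delta$.

Let $X=S-S'$, where $S'$ is an independent copy of $S$, and put $\tau=16\epsilon$. Then
$$\mathbb E\big[|X|\,\mathbf 1_{|X|>\tau}\big]\le2\,\mathbb E(|X|-8\epsilon)_+\le24\delta.$$
Since $R_x\le d\mu$, we have $|h_y|\le1$ and $\sigma^2:=2\sum_y\omega_yh_y^2\le d/n\le1$. All cumulants of $X$ therefore lie in $[0,1]$, so $\mathbb E|X|^{21}=O(1)$. Hölder's inequality gives
$$\mathbb E\big[|X|^3\mathbf 1_{|X|>\tau}\big]\le(24\delta)^{0.9}\big(\mathbb E|X|^{21}\big)^{0.1}=O(\delta^{0.9}).\tag{12}$$

**Step 2: From the tail to the variance.** Put $s=(1+L/20)/\tau$. Let $F(z)=\cosh(sz)$ on $[-\tau,\tau]$, continued outside by its tangent lines. Then $F$ is even, convex and at least $1$. Let $f(z)=\int_0^zF$. By (3) and convexity,
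$$\mathbb E[Xf(X)]=\sum_y\omega_yh_y\,\mathbb E[f(X+h_y)-f(X-h_y)]\ge\sigma^2\,\mathbb EF(X).$$
For $|z|\le\tau$ we have $zf(z)\le(\tau/s)F(z)$. For $|z|>\tau$ we have $zf(z)\le z^2F(z)\le se^{s\tau}|z|^3$, because $s\tau\ge1$. Dividing by $\mathbb EF(X)\ge1$ and using (12),
$$\sigma^2\le\tau/s+O(se^{s\tau}\delta^{0.9})=O\big(\epsilon^2/L+L\delta^{0.85}/\epsilon\big).$$
By (1), $\delta^{0.75}\le\epsilon^3$. Also $\delta^{0.1}=O(L^{-2})$. This proves (11). □

### A.5 Proof of Theorem 5

*Proof.* Set
$$k=\lfloor d/2\rfloor,\quad \beta=\frac{\alpha}{20},\quad \tau=\frac{\beta}{k},\quad \gamma=\sqrt{\frac{2(k-1)L}{N}},\quad \epsilon=2\tau(1+3\beta)\gamma.$$
Let $U$ be uniform on $\mathbb Y=[k]$. The inputs are the pairs $(j,\pm)$ with $j\in[k]$, and one of them is duplicated if $d$ is odd. Define
$$R_{j,\pm}=U\pm\tau(e_j-U).$$
These distributions lie between $(1-\beta)U$ and $(1+\beta)U$, so the randomizer is $1$-LDP.

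Below, $o(1)$ tends to zero as $\kappa\to\infty$ with $\alpha$ fixed, uniformly in $d$, $N$ and $\delta$. We take $\kappa$ large. The hypotheses give $\gamma=o(1)$, $\ln N=o(L)$ and $\gamma N/k\to\infty$. Condition (1) holds, since $\beta/N^2\le\epsilon\le1$ and $\delta\le N^{-\kappa}$.

Let $X_n\sim{\rm Bin}(n,1/k)$, where $N/4\le n\le N$, and let $1\le s\le2$. Both tail probabilities $\Pr[X_n\le(1-s\gamma)n/k]$ and $\Pr[X_n\ge(1+s\gamma)n/k]$ are of the form
$$\exp\big(-(1+o(1))\,s^2Ln/N\big),\tag{13}$$
also after the thresholds are shifted by $O(1)$. This follows from Chernoff's bound, the standard estimate $\Pr[X_n=i]\ge e^{-n\,{\rm KL}(i/n\|1/k)}/(n+1)$, and the expansion
$${\rm KL}\big(\tfrac{1+z}k\,\big\|\,\tfrac1k\big)=(1+O(|z|))\frac{z^2}{2(k-1)}.$$

**Privacy with $N$ honest users.** Each user other than the target can be viewed as sampling from $U$ with probability $1-\beta$. Put $n_1=\lceil(1-2\beta)N\rceil$. By Hoeffding's inequality, at least $n_1-1$ users do so, except with probability $e^{-\beta^2N/2}\le\delta/2$. It remains to show that $n_1-1$ uniform dummies are $(\epsilon,\delta/2)$-hiding.

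With respect to the histogram $V$ of $n_1$ uniform messages, $P_{j,\pm}$ has density $1\pm\tau(kV_j/n_1-1)\le2$. Consider the event that $|kV_j/n_1-1|\le(1+2\beta)\gamma$ for all $j$. On this event, any two densities have ratio at most
$$\frac{1+\tau(1+2\beta)\gamma}{1-\tau(1+2\beta)\gamma}\le e^\epsilon.$$
We have $(1+2\beta)^2(1-2\beta)\ge1+\beta$. So by (13), under any input the event fails with probability at most $4k\,e^{-(1+\beta-o(1))L}\le\delta/2$.

**Cost with Byzantine users.** Let the Byzantine users send a fixed message, which the analyzer subtracts. There remain $n=N-\lceil\alpha N\rceil$ honest users, and $N/3\le n\le(1-\alpha)N$. Give all but the target independent uniform inputs among the $2k$ pairs. Their messages are then uniform.

Fix $j$. Under the target input $(j,\pm)$, the count of $j$ is the independent sum
$$X_{n-1}+Z_j+{\rm Bernoulli}(p_\pm),\qquad p_\pm=\tfrac1k\pm\tau\big(1-\tfrac1k\big).$$
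Let $G$ be the distribution function of $X_{n-1}+Z_j$. Put $s=1+4\beta$ and $i=\lfloor(1-s\gamma)n/k\rfloor$. The count is at most $i$ with probability
$$Q_\pm=(1-p_\pm)G(i)+p_\pm G(i-1).$$
For $0\le l\le i$,
$$\frac{\Pr[X_{n-1}=l-1]}{\Pr[X_{n-1}=l]}=\frac{l(k-1)}{n-l}\le r:=\frac{(1-s\gamma)(k-1)}{k-1+s\gamma}.$$
Because $Z_j\ge0$, it follows that $G(i-1)\le rG(i)$ for every padding.

Suppose $G(i)>0$. The ratio $Q_-/Q_+$ decreases in $G(i-1)/G(i)$. Substituting $r$ gives
$$\frac{Q_-}{Q_+}\ge\frac{1+\tau s\gamma}{1-\tau s\gamma}\ge e^{\epsilon+2\tau\beta\gamma}.$$
Privacy requires $Q_-\le e^\epsilon Q_++\delta$, so $Q_-\le\delta/(\tau\beta\gamma)$. Since $Q_-\ge G(i)/2$, we obtain
$$G(i)\le2\delta/(\tau\beta\gamma)=e^{-(1-o(1))L}.\tag{14}$$
This bound also holds when $G(i)=0$.

Now suppose that $\mathbb EZ_j\le\beta\gamma n/(2k)$. Markov's inequality and (13) give
$$G(i)\ge\tfrac12\Pr[X_{n-1}\le i-\beta\gamma n/k]\ge e^{-(1+o(1))(1+5\beta)^2(1-\alpha)L}.$$
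This contradicts (14), because $(1+5\beta)^2(1-\alpha)\le1-\alpha/2$. Hence $\mathbb EZ_j>\beta\gamma n/(2k)$ for every $j$. Summing over $j$ and using $2(k-1)\ge2d/5$,
$$\mathbb E|Z|\ge\beta\gamma n/2\ge\alpha\sqrt{dNL}/200.\qquad\square$$

### A.6 Proof of Theorem 6

*Proof.* The last condition of (2) always gives
$$\Gamma\ge\frac1\epsilon\sum_y\max_x|v_x(y)|.\tag{15}$$

**GRR.** Here $\mu$ is uniform and $v_x=(p-q)(e_x-\mu)$. The lower bound is (15). The upper bound is Lemma 2 with $\omega=\mu$ and $s^2=(p-q)^2d$.

**UE.** Let $\pi$ be the law of $d$ independent ${\rm Bernoulli}(q)$ bits. The functions $\zeta_x(y)=(y_x-q)/\sqrt{pq}$ are orthonormal under $\pi$. Put $\chi=(p-q)/\sqrt{pq}$ and $\bar\zeta=\frac1d\sum_x\zeta_x$. Then
$$R_x=\pi(1+\chi\zeta_x),\qquad v_x=\chi\pi(\zeta_x-\bar\zeta).$$
Since $\epsilon_l\ge1$, we have $p-q=\Theta(1)$ and $\chi^2=\Theta(1/q)=\Theta(e^{\epsilon_l/2})$.

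For the upper bound, Theorem 2 gives $\Gamma\le d/\epsilon$. Lemma 2 with $\omega=\pi$ gives $\Gamma\le\chi\sqrt d/\epsilon$. Finally, $K=0$ and $\lambda=2\pi/(q\epsilon^2)$ form a cover, because $\chi^2\le2/q$ and $|v_x|\le2\pi/q$.

For the lower bound, suppose first that $dq\le1$. If $y$ contains both a zero and a one, then $\max_x|v_x(y)|\ge\pi_y(p-q)/(2pq)$. Such strings have $\pi$-probability at least $p(1-p^{d-1})=\Omega(dq)$. So (15) gives $\Gamma=\Omega(d/\epsilon)$.

Now suppose that $dq>1$, and take a cover of size $M$ with $K_{yy'}=\langle a_y,a_{y'}\rangle$. Let
$$G=\{y:\ \lambda_y\le64M\pi_y,\ \ \|\zeta(y)\|^2\le64d\},\qquad f_x=\zeta_x\mathbf 1_G.$$
Markov's inequality gives $\pi(G^c)\le1/32$. Also $\mathbb E_\pi\|\zeta\|^4\le d^2+d/q\le2d^2$. The function $\sum_x\zeta_x(\zeta_x-\bar\zeta)$ has mean $d-1$ and lies in $[0,\|\zeta\|^2]$. By Cauchy–Schwarz,
$$\sum_x\langle f_x,v_x\rangle\ge\chi(d-1-d/4)\ge\chi d/4.$$
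On the other hand, $\sum_xf_x^\top D_\lambda f_x\le64dM$. Bessel's inequality in $L^2(\pi)$ gives
$$\sum_xf_x^\top Kf_x=\sum_x\Big\|\sum_{y\in G}\zeta_x(y)a_y\Big\|^2\le\sum_{y\in G}\frac{\|a_y\|^2}{\pi_y}\le64M^2.$$
Combining these bounds with (4) yields $\chi^2d\le1024\,\epsilon^2(dM+M^2)$. Hence $M=\Omega(\min\{\chi^2/\epsilon^2,\ \chi\sqrt d/\epsilon\})$. □
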